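# Alignment Is a Trade-off After All: The Exact Price of Bounding Variance by Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensembles of deep classifiers have been observed to keep their per-sample variance below a constant multiple of their squared bias. On correctly classified points, the two quantities are *aligned* along a line in the log-log plane. We ask what this property costs. For data on a finite set, we determine the fastest possible decay of the bias among all consistent learners that satisfy $\mathrm{Variance}\le C\,(\mathrm{Bias}^2)^\gamma$, with sharp constants for every slope $\gamma\ge 1/2$ and every $C>0$. Slope one is a phase transition. Below it, the decay is exponential in the sample size $n$, with an exponent that interpolates between the Kullback–Leibler divergence and the squared Fisher–Rao distance. Above it, the decay is polynomial. At slope one, the optimal bias is $\exp(-(d+o(1))\sqrt{n\log(1+C)})$, where $d$ is the Fisher–Rao distance to the distributions with a different correct label. Moreover, every optimal learner is aligned, and at slope one its errors are asymptotically log-normal. Finally, we prove a finite-sample lower bound for fully connected networks on a single data distribution.

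## 1 Introduction

The squared error of a randomly trained classifier at a test point splits into squared bias and variance. Chen et al. (2023) measured both terms point by point in deep models and reported two regularities. The first, *upper bounded variance*, is that the variance is at most a constant times the squared bias. The second, *bias-variance alignment*, is that correctly classified points lie close to a line in the log-log plane. Their fitted slopes are between 0.88 and 0.97. They contrast this picture with the classical trade-off, and explain it through calibration and neural collapse.

Read as a guarantee, upper bounded variance is attractive, because any reduction of the bias brings the variance down with it. This paper asks whether the guarantee is free: *how small can the bias of a learner be, if its variance must stay below a given line?* The answer consists of two statements, summarized in Table 1.

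**The Price of the Line.** Suppose that a consistent learner satisfies
$$\log\mathrm{Variance}\le\gamma\log\mathrm{Bias}^2+\log C \tag{1}$$
on every data distribution. Slope $1/2$ costs nothing, and every larger slope forces a larger bias. At slope one, no choice of the intercept allows the bias to decay exponentially in $n$.

**Optimality Forces Alignment.** A learner that attains the smallest bias allowed by (1) satisfies (1) with asymptotic equality. For such learners, the second regularity of Chen et al. follows from the first.

| Slope | Optimal bias | Behavior of every optimal learner |
|---|---|---|
| $\frac12\le\gamma<1$ | $\exp(-(L_\gamma+o(1))\,n)$ | $\log\mathrm{Variance}/\log\mathrm{Bias}^2\to\gamma$ |
| $\gamma=1$ | $\exp\big(-(d+o(1))\sqrt{n\log(1+C)}\big)$ | $\mathrm{Variance}/\mathrm{Bias}^2\to C$, with log-normal errors |
| $\gamma>1$ | $\big((\gamma-1)(d+o(1))\sqrt{Cn}\big)^{-1/(\gamma-1)}$ | $\mathrm{Variance}/\mathrm{Bias}^{2\gamma}\to C$ |

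*Table 1: Results of Theorems 3.1 and 4.1. The exponent $L_\gamma$ is defined in (3). The limits for $\gamma\ge1$ in the last column hold in measure over data distributions.*

Section 2 sets up the problem. Section 3 gives the optimal rates, and Section 4 describes the optimal learners. Section 5 turns to deep networks. Proofs are in the appendix.

Our contributions are: (1) We give matching upper and lower bounds on the bias for every slope $\gamma\ge 1/2$, every intercept and any number of classes. (2) We identify a family of error exponents $L_\gamma$, and show that near the decision boundary slope $\gamma$ retains the fraction $(1-\gamma)/\gamma$ of the unconstrained exponent. (3) We derive alignment from optimality, with no assumption on calibration or on the logits. (4) We give a finite-sample bound for fully connected networks that does not depend on depth, width or training time.

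## 2 Background and Related Work

### 2.1 Background on bias, variance, and information distances

Let $\mathcal Z$ be a finite set of $m$ labeled examples. Let $\mathcal M$ be the set of distributions on $\mathcal Z$, and $\mathcal M^\circ$ the subset with full support. Bootstrap resampling is the case where $\mathcal Z$ is a given dataset.

Fix a test input $x$ and $K\ge2$ classes. For each $n$, a *learner* maps $\theta$, which consists of $n$ i.i.d. examples from $P\in\mathcal M$ and an independent seed, to a probability vector $h_\theta=h_\theta(\cdot\mid x)\in\mathbb R^K$.

**Definition 2.1 (Bias and variance).** With $e_y$ the one-hot vector of the label $y$,
$$b_n(P,y)=\|\mathbb E_P h_\theta-e_y\|_2,\qquad v_n(P)=\mathbb E_P\|h_\theta-\mathbb E_Ph_\theta\|_2^2 .$$
A learner is *$(\gamma,C)$-bounded* if $v_n(P)\le C\,b_n(P,y)^{2\gamma}$ for all $n$, $P$ and $y$.

These are the bias and variance of Chen et al. The bias is smallest when $y$ is the label that the ensemble predicts, so it is equivalent to impose the bound only on correctly classified points. Every learner is $(\frac12,2)$-bounded, because $\|h_\theta-e_y\|_2^2\le2(1-h_\theta(y))$.

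The correct label is specified by disjoint, nonempty, relatively open sets $U_1,\dots,U_K\subset\mathcal M$ with dense union. The label $y$ is correct when $P\in U_y$. We write $W_y=\bigcup_{j\ne y}\overline U_j$. The main example is the Bayes label, for which $U_y=\{P:P(x,y)>P(x,j)\ \text{for all }j\ne y\}$.

**Definition 2.2 (Consistency).** A learner is *consistent* if $b_n(P,y)\to0$ for every $y$ and every $P\in U_y$.

Besides the Kullback–Leibler divergence $\mathrm{KL}$, we use the Hellinger distance, the Fisher–Rao distance and the Rényi divergence of order two:
$$H(P,Q)=\|\sqrt P-\sqrt Q\|_2,\qquad d(P,Q)=2\arccos\sum_z\sqrt{P(z)Q(z)},\qquad D_2(Q\|P)=\log\sum_z\frac{Q(z)^2}{P(z)} .$$
They satisfy $2H\le d\le\pi H$ and $H^2\le \mathrm{KL}\le D_2$. Uniformly for $P$ in a compact subset of $\mathcal M^\circ$,
$$D_2(Q\|P)=(1+o(1))\,d(P,Q)^2\quad\text{as }d(P,Q)\to0. \tag{2}$$
Gradients, geodesics, Lipschitz constants and volume on $\mathcal M$ refer to the Fisher–Rao metric.

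### 2.2 Related work

**Bias and variance in deep learning.** Neal et al. (2018) and Yang et al. (2020) study averaged bias and variance as functions of model size. Chen et al. (2023) introduce the per-sample relations considered here and derive versions of them from assumptions on the trained ensemble. To our knowledge, the statistical cost of these relations has not been studied.

**Lower bounds on the trade-off.** The closest work is that of Derumigny and Schmidt-Hieber (2023), who, following Low (1995), bound the variance of estimators whose bias is below a prescribed level. Constraint (1) is different, since it ties the variance to the learner's own bias at each distribution.

We start from two known tools: the Cramér–Rao inequality, and the change of measure behind the constrained risk inequalities of Brown and Low (1996) and Duchi and Ruan (2018). Integrating the first gives our lower bound for $\gamma>1$. At $\gamma=1$ it gives $\sqrt C$ in place of the sharp $\sqrt{\log(1+C)}$, and for $\gamma<1$ it is asymptotically vacuous. One application of the second gives an exponent that does not vanish as $\gamma\to1$. Our sharp bounds come from iterating it along an optimized chain and constructing learners that match the result.

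**Error exponents and relative variance.** At $\gamma=1/2$ we recover the classical exponent for multinomial tests (Hoeffding, 1965). Bounds of a variance by a power of a mean are standard goals in rare-event simulation (L'Ecuyer et al., 2010). Chains with bounded $\chi^2$ steps appear in annealing (Štefankovič et al., 2009). The passage from $n$ to $\sqrt n$ at slope one resembles the quadratic sample overhead of replicability (Bun et al., 2023), which is a different constraint.

## 3 Upper Bounded Variance Implies Lower Bounded Bias

### 3.1 The optimal rates

For $\frac12\le\gamma<1$, $P\in\mathcal M^\circ$ and a nonempty closed set $W\subset\mathcal M$, define
$$L_\gamma(P,W)=\inf\left\{\sum_{k=0}^{N-1}\frac{D_2(P_{k+1}\|P_k)}{2\gamma^{k+1}}\ :\ N\ge0,\ P_0=P,\ P_N\in W\right\}. \tag{3}$$
We call $P_0,\dots,P_N\in\mathcal M$ a *chain*, and the sum its *cost*. We measure how small $b_n=b_n(P,y)$ is by a quantity $\Psi_n(P,y)$, which we compare with a benchmark $\Psi^*(P,y)$:
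$$(\Psi_n,\Psi^*)=\begin{cases}\big(n^{-1}\log(1/b_n),\ \ L_\gamma(P,W_y)\big)&\text{if }\frac12\le\gamma<1,\\[2pt] \big(n^{-1/2}\log(1/b_n),\ \ \sqrt{\log(1+C)}\;d(P,W_y)\big)&\text{if }\gamma=1,\\[2pt] \big(n^{-1/2}\,b_n^{1-\gamma},\ \ (\gamma-1)\sqrt C\;d(P,W_y)\big)&\text{if }\gamma>1.\end{cases}$$

**Theorem 3.1.** *Let $\gamma\ge1/2$ and $C>0$.*

*(a) Every consistent $(\gamma,C)$-bounded learner satisfies $\limsup_n\Psi_n(P,y)\le\Psi^*(P,y)$ for all $y$ and all $P\in U_y\cap\mathcal M^\circ$.*

*(b) There is a consistent $(\gamma,C)$-bounded learner with $\Psi_n(P,y)\to\Psi^*(P,y)$ for all $y$ and all $P\in U_y\cap\mathcal M^\circ$.*

*For $\gamma\ge1$, both parts hold for all $P\in U_y$.*

The lower bound on the bias holds at each distribution separately, and a single learner attains it at all of them. At slope one, this learner is a softmax whose logits are essentially $-\sqrt{n\log(1+C)}$ times the Fisher–Rao distances from the empirical distribution to the sets $U_j$.

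For the Bayes label, let $p_1=P(x,y)$ and $p_2=\max_{j\ne y}P(x,j)$. The map $P\mapsto2\sqrt P$ is an isometry onto part of a sphere, and ties between labels lie on hyperplanes. Hence
$$d(P,W_y)=2\arcsin\frac{\sqrt{p_1}-\sqrt{p_2}}{\sqrt2}.$$
For example, suppose that every training example equals $(x,y)$. A plurality vote then has zero bias. A consistent learner with $\mathrm{Variance}\le\mathrm{Bias}^2$ has bias at least $\exp(-(\frac\pi2+o(1))\sqrt{n\log2})$.

### 3.2 From Kullback–Leibler to Fisher–Rao

Below slope one, the intercept has no effect on the exponent. The next result describes the effect of the slope. Write $I(P,W)=\min_{R\in W}\mathrm{KL}(R\|P)$.

**Proposition 3.2.** *Let $W=W_y$, $P\in U_y\cap\mathcal M^\circ$ and $\frac12\le\gamma<1$. Then $L_{1/2}(P,W)=I(P,W)$, and*
$$\frac{1-\gamma}{2\gamma}H(P,W)^2\le L_\gamma(P,W)\le\frac{I(P,W)}{2\gamma}.$$
*If $P$ stays in a compact subset of $\mathcal M^\circ$ and $(1-\gamma)\,d(P,W)^2\to0$, then*
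$$L_\gamma(P,W)=(1+o(1))\,\frac{1-\gamma}{2\gamma}\,d(P,W)^2 . \tag{4}$$

Thus $2L_\gamma/(1-\gamma)$ tends to the squared Fisher–Rao distance as $\gamma\to1$. For fixed $\gamma$, as $P$ approaches a full-support point of the decision boundary, $L_\gamma/L_{1/2}\to(1-\gamma)/\gamma$. A slope of $0.9$ then leaves one ninth of the unconstrained exponent.

## 4 Optimality Implies Bias-Variance Alignment

Definition 2.1 only places the variance below a line. We now show that an optimal learner has to lie on that line.

**Theorem 4.1.** *Fix $y$ and let $\Omega=U_y\cap\mathcal M^\circ$. Suppose that a consistent $(\gamma,C)$-bounded learner has $\Psi_n(P,y)\to\Psi^*(P,y)$ for all $P\in\Omega$.*

*(a) If $\frac12\le\gamma<1$, then $\log v_n(P)/\log b_n(P,y)^2\to\gamma$ for every $P\in\Omega$.*

*(b) If $\gamma\ge1$, then $v_n(P)/b_n(P,y)^{2\gamma}\to C$ in measure on $\Omega$.*

*(c) If $\gamma=1$, let $\sigma^2=\log(1+C)$ and $G\sim\mathcal N(0,1)$. The bounded-Lipschitz distance between the laws of*
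$$\frac{\|h_\theta-e_y\|_2}{b_n(P,y)}\qquad\text{and}\qquad e^{\sigma G-\sigma^2/2}$$
*tends to zero in measure on $\Omega$.*

The neural collapse analysis of Chen et al. assumes a distribution for the logit noise and computes the ratio of bias to variance. Part (c) goes in the opposite direction: for an optimal learner, the intercept determines the distribution of the error. The reason is that the error must be nearly proportional to a local likelihood ratio.

## 5 Rotation Invariance Implies a Trade-off on a Single Distribution

So far the test input was fixed and the distribution varied. Experiments fix the distribution and vary the test input. A symmetry of the learner connects the two settings.

Let the inputs lie in $\mathbb R^p$ with $p\ge2$. Call a learner *rotation invariant* if applying one orthogonal map to all training inputs and to the test input leaves the law of its output unchanged. This holds for any network trained by stochastic gradient descent whose input enters only through a fully connected layer with i.i.d. centered Gaussian initial weights. Indeed, rotating those weights maps one training trajectory to the other (Ng, 2004).

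**Theorem 5.1.** *Let $Y$ be uniform on $\{1,2\}$ and $X\mid Y\sim\mathcal N((-1)^Y\mu,I_p)$, where $\mu\ne0$. Train a rotation invariant learner on $n$ examples, and fix a sphere centered at the origin. Suppose that $\mathrm{Variance}\le C\cdot\mathrm{Bias}^2$, with bias relative to $y$, at every input on the sphere where the ensemble predicts $y$. If $x$ lies on the sphere at angle $\alpha$ from a point of the sphere where the ensemble does not predict $y$, then*
$$\mathrm{Bias}(x,y)\ge\frac1{2\sqrt{1+C}}\exp\Big(-\alpha\|\mu\|_2\sqrt{n\log(1+C)}\Big).$$

No depth, width or training time lets a network go below this bound without raising the ratio of variance to squared bias at some correctly classified point.

## 6 Conclusion

The position of the alignment line is itself subject to a trade-off. A steeper line forces a larger bias, and from slope one onward so does a lower intercept. We have found the exact price in all three regimes, and shown that learners which pay no more than this price are aligned.

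## References

- L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 1996.
- M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. *STOC*, 2023.
- L. Chen, M. Lukasik, W. Jitkrittum, C. You, and S. Kumar. It's an alignment, not a trade-off: Revisiting bias and variance in deep models. arXiv:2310.09250, 2023. Published as "On bias-variance alignment in deep models", *ICLR*, 2024.
- T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.
- A. Derumigny and J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. *Annals of Statistics*, 2023.
- J. C. Duchi and F. Ruan. A constrained risk inequality for general losses. arXiv:1804.08116, 2018.
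- W. Hoeffding. Asymptotically optimal tests for multinomial distributions. *Annals of Mathematical Statistics*, 1965.
- P. L'Ecuyer, J. H. Blanchet, B. Tuffin, and P. W. Glynn. Asymptotic robustness of estimators in rare-event simulation. *ACM TOMACS*, 2010.
- M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
- M. G. Low. Bias-variance tradeoffs in functional estimation problems. *Annals of Statistics*, 1995.
- B. Neal, S. Mittal, A. Baratin, V. Tantia, M. Scicluna, S. Lacoste-Julien, and I. Mitliagkas. A modern take on the bias-variance tradeoff in neural networks. arXiv:1810.08591, 2018.
- A. Y. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*, 2004.
- D. Štefankovič, S. Vempala, and E. Vigoda. Adaptive simulated annealing: A near-optimal connection between sampling and counting. *Journal of the ACM*, 2009.
- Z. Yang, Y. Yu, C. You, J. Steinhardt, and Y. Ma. Rethinking bias-variance trade-off for generalization of neural networks. *ICML*, 2020.

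# Appendix

## A Limitations

- Theorems 3.1 and 4.1 are asymptotic in $n$ for a fixed finite $\mathcal Z$. We do not claim that trained networks attain the optimal rates.
- Our results concern population bias and variance. Their plug-in estimates from $T$ models satisfy $\hat v\le(T-1)\hat b^2$ for every learner, because the vectors $h_\theta-e_y$ have nonnegative inner products. A plot made with few models therefore does not establish that a learner is $(1,C)$-bounded.

## B Preliminary Results

Throughout, $\sigma=\sqrt{\log(1+C)}$ and $\hat P$ is the empirical distribution of the sample. When $y$ is fixed, we write $b_n(P)=b_n(P,y)$ and $\ell_n=\log(1/b_n)$.

For a consistent learner, $b_n(Q)\to\sqrt2$ whenever $Q\in U_j$ with $j\ne y$. Also $b_n>0$ on $\mathcal M^\circ$ for all large $n$, since a zero would force $h_\theta=e_y$ almost surely on every sample.

### B.1 Change of measure

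**Lemma B.1.** *For any learner on any sample space, and any $P,Q$ with $D_2(Q\|P)<\infty$,*
$$b_n(Q)^2\le\big(b_n(P)^2+v_n(P)\big)\,e^{nD_2(Q\|P)}. \tag{5}$$
*On $\mathcal M^\circ$, wherever $b_n>0$,*
$$|\nabla b_n|\le\sqrt{n\,v_n}. \tag{6}$$

*Proof.* Let $\Lambda$ be the likelihood ratio of the sample, so that $\mathbb E_P\Lambda^2=e^{nD_2(Q\|P)}$. Then $b_n(Q)\le\mathbb E_P[\Lambda\|h_\theta-e_y\|_2]$, and Cauchy–Schwarz gives (5).

Along a unit-speed curve, the score $s$ of the sample has mean zero and variance $n$. The derivative of $\mathbb Eh_\theta$ is $\mathbb E[(h_\theta-\mathbb Eh_\theta)s]$, and Cauchy–Schwarz gives (6). ∎

### B.2 Lipschitz statistics

**Lemma B.2.** *Let $f_n:\mathcal M\to\mathbb R$ be $(a+o(1))\sqrt n$-Lipschitz, and let $Z=\sqrt n\,d(\hat P,P)$. Uniformly for $P$ in a compact subset of $\mathcal M^\circ$, we have $\mathbb E_Pe^{tZ}=O(1)$ for each fixed $t$, and*
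$$\mathrm{Var}_Pf_n(\hat P)\le a^2+o(1),\qquad \mathbb E_Pe^{2f_n(\hat P)}\le(e^{a^2}+o(1))\big(\mathbb E_Pe^{f_n(\hat P)}\big)^2 .$$

*Proof.* On the compact set, $Z=O(\sqrt n\|\hat P-P\|_1)$. Hoeffding's inequality gives the first claim.

For the other two, we may pass to subsequences and consider $P_n\to P\in\mathcal M^\circ$. Put $w(R)=2\sqrt n(\sqrt R-\sqrt{P_n})$. By the central limit theorem and the delta method, $w(\hat P)$ converges in law to $\Pi G$. Here $G$ is standard Gaussian in $\mathbb R^m$, and $\Pi$ is the orthogonal projection onto $(\sqrt P)^\perp$.

On the set $\|w\|_2\le n^{1/4}$ we have $d\le(2+o(1))H$. There, $f_n(R)-f_n(P_n)$ is an $(a+o(1))$-Lipschitz function of $w(R)$ in the Euclidean norm. Extend it to $\mathbb R^m$ with the same constant and apply the Arzelà–Ascoli theorem. Along a subsequence, $f_n(\hat P)-f_n(P_n)$ converges in law to $\varphi(G)$ for some $a$-Lipschitz $\varphi$. By the first claim, its moments and exponential moments converge too.

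The Gaussian Poincaré inequality gives $\mathrm{Var}\,\varphi(G)\le a^2$. The Gaussian logarithmic Sobolev inequality gives
$$\frac{d}{dt}\Big[\frac1t\log\mathbb Ee^{t\varphi(G)}\Big]\le \frac{a^2}2\qquad(t>0),$$
which is Herbst's argument (Ledoux, 2001, Chapter 5). Integrate from $t=1$ to $t=2$. ∎

## C Further Results on the Exponent $L_\gamma$

In this section $\frac12\le\gamma<1$, and $W$ is the closure of a nonempty relatively open set $O\subset\mathcal M$. We write $L=L_\gamma(\cdot,W)$ and $I=I(\cdot,W)$.

In (3), we may restrict to chains in $\mathcal M^\circ$ that end in $O$. To see this, take a chain of finite cost with $N\ge1$, adding a trivial step if necessary. For $k=1,\dots,N-1$ in turn, replace $P_k$ by $(1-\eta)P_k+\eta P_{k-1}$ with $\eta$ small. The incoming divergence is continuous in $\eta$, and the outgoing one rises by at most $-\log(1-\eta)$. Then move $P_N$ slightly into $O\cap\mathcal M^\circ$.

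We also use infinite chains, and extend finite ones by repeating the last point. Suppose that the step costs $c_k=D_2(P_{k+1}\|P_k)/(2\gamma^{k+1})$ are summable. By $H^2\le D_2$ and Cauchy–Schwarz, the chain has a limit $P_\infty$, and
$$H(P_N,P_\infty)^2\le\frac{2\gamma^{N+1}}{1-\gamma}\sum_{k\ge N}c_k . \tag{7}$$
By data processing, mixing every point of a chain with one fixed distribution, in a fixed proportion, increases no step cost.

### C.1 A dual representation

The following lemma is what allows a learner to match the chain bound. The function $-ng$ will serve as a logit.

**Lemma C.1.** *For $f:\mathcal M^\circ\to[0,\infty)$, let*
$$\mathcal Tf(P)=\frac1{2\gamma}\inf_{Q\in\mathcal M^\circ}\big[2f(Q)+D_2(Q\|P)\big].$$

*(a) We have $L=\mathcal TL$ and $L\le I/(2\gamma)$. If $\gamma=1/2$, then $L=I$.*

*(b) The function $L$ is continuous on $\mathcal M^\circ$. There is $g:\mathcal M\to[0,\infty]$, vanishing on $W$, such that for all $P\in\mathcal M^\circ$,*
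$$\min_R\big[g(R)+\mathrm{KL}(R\|P)\big]=L(P),\qquad\inf_R\big[2g(R)+\mathrm{KL}(R\|P)\big]\ge2\gamma L(P). \tag{8}$$

*Proof.* (a) Splitting off the first step of a chain gives $L=\mathcal TL$. Next, for $R\in\mathcal M$ and $P\in\mathcal M^\circ$,
$$\inf_{Q\in\mathcal M^\circ}\big[2\,\mathrm{KL}(R\|Q)+D_2(Q\|P)\big]=\mathrm{KL}(R\|P). \tag{9}$$
The inequality $\ge$ is Jensen's inequality $\sum R\log\frac{Q^2}{RP}\le\log\sum\frac{Q^2}P$. Equality holds at $Q\propto\sqrt{RP}$, which can be approached from $\mathcal M^\circ$. Hence $\mathcal TI=I/(2\gamma)\le I$.

For $R\in W\cap\mathcal M^\circ$, set $P_0=P$ and $P_{k+1}\propto\sqrt{RP_k}$. The equality case of (9) gives
$$\sum_{k<N}2^kD_2(P_{k+1}\|P_k)\le\mathrm{KL}(R\|P).$$
Also $P_N-R=O(2^{-N})$, so $2^ND_2(R\|P_N)\to0$. Since $1/(2\gamma^{k+1})\le2^k$, we get $L(P)\le\mathrm{KL}(R\|P)$. Such $R$ are dense in $W$, so $L\le I$.

As $\mathcal T$ is monotone, the sequence $\mathcal T^kI$ is nonincreasing and stays above $L$. Moreover, $\mathcal T^NI(P)$ is at most the cost of any $N$-step chain in $\mathcal M^\circ$ from $P$ to $W$. Therefore $\mathcal T^kI\downarrow L$, and (a) follows.

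(b) For $\lambda\in\mathbb R^m$, let $A(\lambda)=\log\sum_ze^{\lambda_z}$ and $P_\lambda=e^{\lambda-A(\lambda)}$. Put $F_k(\lambda)=A(\lambda)-\mathcal T^kI(P_\lambda)$. The function
$$F_0(\lambda)=\max_{R\in W}\Big[\langle R,\lambda\rangle-\sum_z R(z)\log R(z)\Big]$$
is convex and nondecreasing in each coordinate. Since $D_2(P_{(\lambda+\eta)/2}\|P_\lambda)=A(\eta)-2A(\frac{\lambda+\eta}2)+A(\lambda)$, we have
$$F_{k+1}(\lambda)=\Big(1-\frac1{2\gamma}\Big)A(\lambda)+\frac1{2\gamma}\sup_{\eta\in\mathbb R^m}\Big[2F_k\Big(\frac{\lambda+\eta}2\Big)-A(\eta)\Big].$$
Because $\gamma\ge1/2$, both properties pass from $F_k$ to $F_{k+1}$. They therefore hold for the finite limit $F(\lambda)=A(\lambda)-L(P_\lambda)$. In particular, $L$ is continuous.

Define
$$g(R)=\sup_{Q\in\mathcal M^\circ}\big[L(Q)-\mathrm{KL}(R\|Q)\big].$$
Letting $Q\to R$ shows that $g\ge0$, and $L\le I$ shows that $g=0$ on $W$. By definition, $g(R)+\mathrm{KL}(R\|P)\ge L(P)$.

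To obtain equality at $P=P_\lambda$, let $R$ be a subgradient of $F$ at $\lambda$. It is a probability vector, because $F$ is nondecreasing and $F(\lambda+t\mathbf 1)=F(\lambda)+t$. The function
$$\eta\mapsto L(P_\eta)-\mathrm{KL}(R\|P_\eta)=\langle R,\eta\rangle-F(\eta)-\sum_z R(z)\log R(z)$$
is maximized at $\eta=\lambda$. This proves the first part of (8).

For the second part, every $Q\in\mathcal M^\circ$ satisfies
$$2g(R)\ge2L(Q)-2\,\mathrm{KL}(R\|Q)\ge2\gamma L(P)-D_2(Q\|P)-2\,\mathrm{KL}(R\|Q).$$
Optimize over $Q$ using (9). ∎

### C.2 Stability

**Lemma C.2.** *Let $V_i$ be the closed $\ell_1$-neighborhood of $W$ in $\mathcal M$ of radius $\delta_i\to0$. If $P^{(i)}\to P\in\mathcal M^\circ$, then $\liminf_iL_\gamma(P^{(i)},V_i)\ge L(P)$.*

*Proof.* Let $c$ be the lower limit, which we may assume finite. Take nearly optimal chains. Pass to a subsequence along which their costs tend to $c$, their $k$-th points tend to some $P_k$ for every $k$, and their endpoints tend to some $R\in W$.

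By lower semicontinuity of $D_2$ and Fatou's lemma, the infinite chain $(P_k)$ costs at most $c$. Passing to the limit in (7) gives $H(P_N,R)^2=O(\gamma^N)$, so $P_N\to R$.

Fix $\kappa\in(0,1)$ and put $P_k'=(1-\kappa)P_k+\kappa R$. This chain also costs at most $c$ and tends to $R$. Since $P'_N\ge\kappa R$, (7) gives
$$D_2(R\|P_N')\le\sum_{z:P_N'(z)>0}\frac{(R(z)-P_N'(z))^2}{P_N'(z)}\le(1+\kappa^{-1/2})^2H(P_N',R)^2=o(\gamma^N).$$
Stopping at $P'_N$ and jumping to $R$ thus adds $o(1)$ to the cost. Hence $L(P_0')\le c$. Let $\kappa\to0$ and use the continuity of $L$. ∎

### C.3 Proof of Proposition 3.2

The first assertions follow from Lemma C.1(a) and from (7) with $N=0$. For (4), write $\omega=(1-\gamma)/(2\gamma)$ and $d_0=d(P,W)$.

*Upper bound.* Fix $\eta>0$. We can choose $Q\in W$ with $d(P,Q)\le(1+\eta)d_0$, inside a compact subset of $\mathcal M^\circ$ that does not depend on $P$. For small $d_0$, take a nearest point. Otherwise, use a sufficiently fine finite net of $W\cap\mathcal M^\circ$. The geodesic from $P$ to $Q$ then also stays in a fixed compact subset of $\mathcal M^\circ$.

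Place $P_k$ on this geodesic at distance $\gamma^kd(P,Q)$ from $Q$. All steps have length at most $(1-\gamma)d(P,Q)$, which tends to zero. By (2), the total cost is $(1+o(1))\,\omega\,d(P,Q)^2$. Stopping at $P_N$ and jumping to $Q$ adds $O(\gamma^N)$, which vanishes as $N\to\infty$. Since $\eta$ is arbitrary, $L\le(1+o(1))\omega d_0^2$.

*Lower bound.* By the upper bound, it suffices to consider a chain from $P$ to $Q\in W$ with cost $c\le2\omega d_0^2\to0$. Fix $\kappa\in(0,\frac14)$ and replace each $P_k$ by $(1-\kappa)P_k+\kappa P$. Call the new endpoint $Q'$.

The new chain lies in a fixed compact subset of $\mathcal M^\circ$, and each of its steps has $D_2\le2c\to0$. By (2) and Cauchy–Schwarz, $\omega\,d(P,Q')^2\le(1+o(1))c$. Convexity of $H^2$ gives $H(Q,Q')^2\le\kappa H(Q,P)^2$, so $d(Q,Q')\le2\sqrt\kappa\,d(P,Q)$. Therefore $d(P,Q')\ge(1-2\sqrt\kappa)d_0$. Since $\kappa$ is arbitrary, (4) follows. ∎

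## D Proof of Theorem 3.1

### D.1 Proof of part (a)

**Slope below one.** Since $b_n^2\le2$, we have $b_n^2+v_n\le(2+C)b_n^{2\gamma}$. So (5) gives
$$2\gamma\,\ell_n(P)\le2\ell_n(Q)+nD_2(Q\|P)+\log(2+C).$$
Iterate along a fixed chain in $\mathcal M^\circ$ that ends in $\bigcup_{j\ne y}U_j$. At its endpoint $\ell_n=O(1)$, so $\ell_n(P)\le n\cdot\text{cost}+O(1)$. Taking the infimum over chains yields
$$\limsup_n\ell_n(P)/n\le L_\gamma(P,W_y)\qquad\text{for every }P\in\mathcal M^\circ. \tag{10}$$

**Slope one.** Let $P\in U_y$ and $Q\in\bigcup_{j\ne y}U_j$ have full support. Divide the geodesic between them into $N=\lceil\sqrt n\,d(P,Q)/\sigma\rceil$ equal steps. By (2), each step has $nD_2\le\sigma^2+o(1)$, uniformly. Since $b_n^2+v_n\le e^{\sigma^2}b_n^2$, (5) shows that $\ell_n$ falls by at most $\sigma^2+o(1)$ per step. Thus
$$\ell_n(P)\le(\sigma+o(1))\sqrt n\,d(P,Q).$$
Such points $Q$ are dense in $W_y$, which proves the claim for full-support $P$. By (6), the functions $\ell_n/\sqrt n$ are $\sqrt C$-Lipschitz on $\mathcal M^\circ$, and hence on $\mathcal M$ by continuity of $b_n$. This extends the claim to all $P\in U_y$.

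**Slope above one.** By (6), $b_n^{1-\gamma}$ is $(\gamma-1)\sqrt{Cn}$-Lipschitz on $\mathcal M^\circ$, and hence on $\mathcal M$. It is $O(1)$ at each point of $\bigcup_{j\ne y}U_j$. The claim follows. ∎

### D.2 A reduction for part (b)

For $\delta\in(0,1)$, let $P^\delta=(1-\delta)P+\delta\,\mathrm{Unif}(\mathcal Z)$. The set $\mathcal M_\delta=\{P^\delta:P\in\mathcal M\}$ is a compact subset of $\mathcal M^\circ$. Our learners first replace each example, independently with probability $\delta$, by a uniform one. This turns a sample from $P$ into a sample from $P^\delta$. They then output a function $h=(h_1,\dots,h_K)$ of the new empirical distribution.

For each fixed $\delta$, we construct $h$ with two properties.

1. For all sufficiently large $n$, the variance bound holds for every label and every distribution in $\mathcal M_\delta$.
2. Uniformly on $U_y\cap\mathcal M_\delta$, we have $\Psi_n\ge\Psi^*_\delta-o(1)$.

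For $\gamma\ge1$ we take $\Psi^*_\delta=(1-\delta)\Psi^*$. For $\gamma<1$ we take $\Psi^*_\delta=\min_{j\ne y}L_\gamma(\cdot,V_j)$, where $V_j$ is the closed $\ell_1$-neighborhood of $\overline U_j$ of radius $\delta$.

These properties suffice. Let $\delta_n\downarrow0$ so slowly that, for all large $n$, the first property holds and the error in the second is at most $\delta_n$. For the finitely many remaining $n$, output a constant vector. The resulting learner is $(\gamma,C)$-bounded on all of $\mathcal M$.

For $P\in U_y$ and large $n$, this learner satisfies $\Psi_n(P,y)\ge\Psi_{\delta_n}^*(P^{\delta_n},y)-\delta_n$. The lower limit of the right side is at least $\Psi^*(P,y)$. This follows from continuity when $\gamma\ge1$, and from Lemma C.2 when $\gamma<1$ and $P\in\mathcal M^\circ$. The lower limit is also positive for every $P\in U_y$, using (7) when $\gamma<1$. So the learner is consistent, and part (a) gives the convergence.

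In the rest of this section, $\delta$ is fixed and all estimates are uniform over $P\in\mathcal M_\delta$.

### D.3 Construction for slope at least one

For a constant $a>0$ chosen below, let $M=n^{1/4}$ and $\psi(t)=a(\sqrt{t^2+M^2}-M)$ for $t\ge0$. Direct calculation gives
$$0\le\psi'\le a,\qquad a(t-M)\le\psi(t)\le a\min\Big(t,\frac{t^2}{2M}\Big),\qquad(\psi')^2\le\frac{2a\psi}M .$$
By the last inequality, $e^{-\psi}$ and $\log(1+\psi)$ are $\sqrt{a/M}$-Lipschitz.

**Slope one.** Take $a=(1-\delta)\sigma$ and
$$h_j(R)\propto\exp\big(-\psi(\sqrt n\,d(R,\overline U_j))\big).$$
The sets $\overline U_j$ cover $\mathcal M$, so the normalizing sum lies in $[1,K]$. This sum is $o(\sqrt n)$-Lipschitz, and so $\log h_j$ is $(a+o(1))\sqrt n$-Lipschitz.

By Lemma B.2, $\mathrm{Var}\,h_j\le C(\mathbb Eh_j)^2$ for all $j$ and all large $n$. For any label $y$, Minkowski's inequality applied to $1-h_y=\sum_{j\ne y}h_j$ gives $\mathrm{Var}\,h_y\le C(1-\mathbb Eh_y)^2$. Adding the bounds for $j\ne y$ yields $v_n\le Cb_n^2$. Finally, by the first claim of Lemma B.2,
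$$b_n\le\sqrt2\sum_{j\ne y}\mathbb Eh_j\le O(1)\exp\big(-a\sqrt n\,d(P,W_y)+aM\big).$$
This is the second property.

**Slope above one.** Let $u$ be the uniform vector in $\mathbb R^K$, and let $b_0=\|u-e_1\|_2$. Put
$$a=(1-\delta)(\gamma-1)\sqrt C\,b_0^{\gamma-1},\qquad q(t)=(1+t)^{-1/(\gamma-1)},$$
and define
$$f_j(R)=\psi(\sqrt n\,d(R,W_j)),\qquad w_j=q\circ f_j,\qquad h=u+\sum_j(1-w_j)(e_j-u).$$
On $\overline U_y$ we have $w_j=1$ for all $j\ne y$. Hence $h$ is always a probability vector.

Let $P\in\overline U_y$, $w=w_y(P)$ and $Z=\sqrt n\,d(\hat P,P)$. We have
$$h-e_y=w_y(u-e_y)+\sum_{j\ne y}(1-w_j)(e_j-u). \tag{11}$$
For $j\ne y$, we have $1-w_j(\hat P)\le\psi(Z)/(\gamma-1)=O(Z^2/M)$. If this term is nonzero, then $\hat P\in W_y$, and so $w\ge q(aZ)$. Therefore
$$1-w_j(\hat P)\le w^\gamma\,O\big(Z^2q(aZ)^{-\gamma}/M\big).$$
By Lemma B.2, the sum in (11) has $L^2$ norm $o(w^\gamma)$.

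For $t$ between $f_y(P)$ and $f_y(\hat P)$, the Lipschitz bound on $\log(1+\psi)$ gives $q(t)=w\,e^{O(Z/\sqrt M)}$. In particular, $\mathbb Ew_y(\hat P)=(1+o(1))w$. Since $q'=-q^\gamma/(\gamma-1)$, the mean value theorem gives
$$w_y(\hat P)-w=-\frac{w^\gamma}{\gamma-1}\big(f_y(\hat P)-f_y(P)\big)e^{O(Z/\sqrt M)}.$$
Lemma B.2 and (11) now yield
$$b_n(P,y)=(1+o(1))\,b_0w,\qquad\sqrt{v_n(P)}\le\big((1-\delta)\sqrt C+o(1)\big)(b_0w)^\gamma .$$
This proves the variance bound for the label $y$. For $j\ne y$, every point of the segment $[u,e_y]$ is at distance at least $b_0$ from $e_j$. So $b_n(P,j)\ge b_0-o(1)$, and the variance bound holds for $j$ as well. The second property follows from $w^{1-\gamma}\ge a(\sqrt n\,d(P,W_y)-M)$. ∎

### D.4 Construction for slope below one

Let $r_j$ be the $\ell_1$-distance to $\overline U_j$. Then $V_j=\{r_j\le\delta\}$ is the closure of the open set $\{r_j<\delta\}$. Write $L_j=L_\gamma(P,V_j)$, and let $g_j$ be given by Lemma C.1 for $V_j$. Define
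$$g_{j,n}(R)=\inf\{g_j(R'):R'\in\mathcal M,\ \|R'-R\|_1\le m/n\}.$$
This function is nonnegative and vanishes on $V_j$.

We use the method of types (Cover and Thomas, 2006, Chapter 11). There are at most $(n+1)^m$ empirical distributions $T$. Each has probability between $(n+1)^{-m}e^{-n\mathrm{KL}(T\|P)}$ and $e^{-n\mathrm{KL}(T\|P)}$. Every distribution is within $\ell_1$-distance $m/n$ of one of them, and such a displacement changes $\mathrm{KL}(\cdot\|P)$ by $O(n^{-1}\log n)$. Hence (8) gives
$$\mathbb Ee^{-ng_{j,n}(\hat P)}=e^{-nL_j+O(\log n)},\qquad\mathbb Ee^{-2ng_{j,n}(\hat P)}\le e^{-2\gamma nL_j+O(\log n)}. \tag{12}$$

To absorb the logarithmic errors, we add a slowly varying term to the logits. With $t=n^{1/4}$, set
$$w_j=\exp\big(-t\min(r_j,\delta/4)-ng_{j,n}\big),\qquad h_j=\frac{w_j}{\sum_kw_k}.$$
The denominator lies in $[1,K]$. So $b_n\le\sqrt2\sum_{j\ne y}\mathbb Ew_j$, and (12) gives the second property.

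For the first property, it is enough to prove that, for every $j$,
$$\mathrm{Var}\,h_j=o\big((\mathbb Eh_j)^{2\gamma}\big). \tag{13}$$
Indeed, for any $y$ we have $\mathbb Eh_j\le b_n(P,y)$ when $j\ne y$, and $\mathrm{Var}\,h_y\le K\sum_{j\ne y}\mathrm{Var}\,h_j$. Thus (13) gives $v_n=o(b_n^{2\gamma})$.

*Case 1: $r_j(P)\le\delta/2$.* Consider the event $\|\hat P-P\|_1\le n^{-1/3}$. By Hoeffding's inequality, its complement has probability $O(e^{-cn^{1/3}})$ for some $c>0$.

On the event, for large $n$, the function $g_{j,n}$ vanishes at both $P$ and $\hat P$. So $w_j(\hat P)=(1+o(1))w_j(P)$. Each $w_k$ is everywhere within $e^{-t\delta/4}$ of $e^{-t\min(r_k,\delta/4)}$, so the denominator changes by $o(1)$. Thus $h_j(\hat P)=(1+o(1))h_j(P)$ on the event.

Since $h_j(P)\ge e^{-t\delta/4}/K$, the complement has probability $o(h_j(P)^2)$. It follows that $\mathrm{Var}\,h_j=o((\mathbb Eh_j)^2)$, which implies (13).

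*Case 2: $r_j(P)>\delta/2$.* Suppose that $r_j(R)<\delta/4$. Pinsker's inequality gives $\mathrm{KL}(R\|P)\ge\delta^2/32$. The point $R'=(1-\frac\delta4)R+\frac\delta4P$ lies in $V_j$. By Lemma C.1(a) and convexity,
$$2\gamma L_j\le\mathrm{KL}(R'\|P)\le\Big(1-\frac\delta4\Big)\mathrm{KL}(R\|P)\le\mathrm{KL}(R\|P)-\frac{\delta^3}{128}.$$
The method of types turns this into a bound on the probability that $r_j(\hat P)<\delta/4$. Together with (12), it gives
$$\mathbb Eh_j^2\le n^{O(1)}e^{-2\gamma nL_j}\big(e^{-t\delta/2}+e^{-n\delta^3/128}\big),\qquad\mathbb Eh_j\ge n^{-O(1)}e^{-t\delta/4}e^{-nL_j}.$$
Therefore
$$\frac{\mathbb Eh_j^2}{(\mathbb Eh_j)^{2\gamma}}\le n^{O(1)}\Big(e^{-(1-\gamma)t\delta/2}+e^{\gamma t\delta/2-n\delta^3/128}\Big)\to0 .$$
This proves (13) and completes the proof of Theorem 3.1. ∎

## E Proof of Theorem 4.1

**Slope below one.** Write $L=L_\gamma(\cdot,W_y)$. By (5), (10) and Lemma C.1(a),
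$$\liminf_n\frac1n\log\big(b_n(P)^2+v_n(P)\big)\ge-\inf_{Q\in\mathcal M^\circ}\big[2L(Q)+D_2(Q\|P)\big]=-2\gamma L(P).$$
By assumption $b_n(P)^2=e^{-2nL(P)+o(n)}$. This term is negligible in the sum, because $L(P)>0$ and $\gamma<1$. Together with $v_n\le Cb_n^{2\gamma}$, we get $v_n(P)=e^{-2\gamma nL(P)+o(n)}$. This proves (a).

For the remaining cases, let $f=d(\cdot,W_y)$. This function is $1$-Lipschitz and decreases at unit rate toward a nearest point of $W_y$. So $|\nabla f|=1$ almost everywhere on $\Omega$. All integrals below are over $\Omega$, which has finite volume.

**Slope above one.** The functions $f_n=b_n^{1-\gamma}/((\gamma-1)\sqrt{Cn})$ converge pointwise to $f$. By (6),
$$|\nabla f_n|^2\le \frac{v_n}{Cb_n^{2\gamma}}\le1.$$
Hence the convergence is locally uniform, and $\nabla f_n\to\nabla f$ weakly in $L^2$. Weak lower semicontinuity of the norm gives $\liminf_n\int v_n/(Cb_n^{2\gamma})\ge\mathrm{vol}(\Omega)$. The integrand is at most $1$, so it tends to $1$ in $L^1$. This proves (b) for $\gamma>1$.

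**Slope one.** The functions $f_n=\ell_n/(\sigma\sqrt n)$ are uniformly Lipschitz by (6), so they converge to $f$ locally uniformly. Put $\rho_n=\log(1+v_n/b_n^2)$, so that $\rho_n\le\sigma^2$.

Fix $\eta>0$. By approximating $-\nabla f$, choose a smooth vector field $\xi$ with compact support in $\Omega$ such that
$$|\xi|\le1,\qquad\int\big(1+\langle\nabla f,\xi\rangle\big)\le\eta .$$
Let $\Phi_s$ be its flow, and take $s=\sigma/\sqrt n$. A change of variables gives
$$\int(\ell_n-\ell_n\circ\Phi_s)=\sigma^2\!\int f_n\,\frac{1-\mathrm{Jac}\,\Phi_{-s}}s\ \longrightarrow\ \sigma^2\!\int f\,\mathrm{div}\,\xi=-\sigma^2\!\int\langle\nabla f,\xi\rangle. \tag{14}$$

Let $\varepsilon=\|h_\theta-e_y\|_2$. Let $\Lambda$ be the likelihood ratio of the sample under $\Phi_sP$ against $P$. Write $\|\cdot\|$ for the $L^2$ norm under $P$, and define $\Delta_n(P)\ge0$ by
$$\mathbb E_P[\varepsilon\Lambda]=e^{-\Delta_n/2}\|\varepsilon\|\,\|\Lambda\|.$$
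We have $b_n(\Phi_sP)\le\mathbb E_P[\varepsilon\Lambda]$ and $\|\varepsilon\|^2=b_n(P)^2e^{\rho_n}$. By (2), $\|\Lambda\|^2\le e^{\sigma^2+o(1)}$ uniformly in $P$. Taking logarithms,
$$\Delta_n+(\sigma^2-\rho_n)\le2\sigma^2-2(\ell_n-\ell_n\circ\Phi_s)+o(1).$$
Integrating and using (14), we obtain
$$\limsup_n\int\big[\Delta_n+(\sigma^2-\rho_n)\big]\le2\sigma^2\eta. \tag{15}$$
Both terms are nonnegative, and $\rho_n$ does not depend on $\eta$. So $\rho_n\to\sigma^2$ in $L^1$, which proves (b) for $\gamma=1$.

For (c), note that
$$\Big\|\frac\varepsilon{\|\varepsilon\|}-\frac\Lambda{\|\Lambda\|}\Big\|^2=2(1-e^{-\Delta_n/2})\le\Delta_n.$$
For each $P$, a Taylor expansion and the central limit theorem show that $\log\Lambda$ converges in law to $\sigma|\xi|G-\sigma^2|\xi|^2/2$. Also $\|\Lambda\|^2\to e^{\sigma^2|\xi|^2}$. Hence the bounded-Lipschitz distance between the laws of $\varepsilon/\|\varepsilon\|$ and $e^{\sigma G-\sigma^2}$ is at most
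$$\sqrt{\Delta_n}+O(1-|\xi|)+o(1),$$
where the last term is bounded and tends to zero pointwise.

Use (15), the bound $\int(1-|\xi|)\le\eta$ and dominated convergence. The integral of this distance then has upper limit $O(\sqrt\eta+\eta)$. Since $\eta$ is arbitrary, the integral tends to zero. Finally, $\|\varepsilon\|/b_n=e^{\rho_n/2}\to e^{\sigma^2/2}$ in measure, which gives (c). ∎

## F Proof of Theorem 5.1

Write $P_\mu$ for the data distribution, and $b_\mu(x)$ for the bias at $x$ relative to $y$. Where the ensemble does not predict $y$, its mean probability for $y$ is at most $1/2$, so $b_\mu\ge1/2$. We may therefore assume $\alpha>0$.

Let $N=\lceil\alpha\|\mu\|_2\sqrt n/\sigma\rceil$. Take equally spaced points $x=x_0,\dots,x_N$ on a great-circle arc of angle $\alpha$ that ends where the ensemble does not predict $y$. Let $O$ be the rotation through $\alpha/N$ in the plane of this arc with $Ox_{k+1}=x_k$.

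Rotation invariance gives $b_\mu(x_{k+1})=b_{O\mu}(x_k)$. Moreover,
$$nD_2(P_{O\mu}\|P_\mu)=n\|O\mu-\mu\|_2^2\le n\|\mu\|_2^2\,\alpha^2/N^2\le\sigma^2 .$$
If the ensemble predicts $y$ at $x_k$, then (5) at the test input $x_k$ gives
$$b_\mu(x_{k+1})^2\le(1+C)\,b_\mu(x_k)^2e^{\sigma^2}=e^{2\sigma^2}b_\mu(x_k)^2 .$$
Iterate up to the first point at which the ensemble does not predict $y$. This takes at most $N$ steps, so
$$b_\mu(x)\ge\tfrac12e^{-N\sigma^2}.$$

To obtain the stated prefactor, keep the bound $n\|\mu\|_2^2\alpha^2/N^2$ on each divergence instead of rounding it up to $\sigma^2$. The same iteration then gives
$$2\log\frac1{2b_\mu(x)}\le N\sigma^2+\frac{n\|\mu\|_2^2\alpha^2}N\le2\sigma\alpha\|\mu\|_2\sqrt n+\sigma^2 ,$$
which is the claim. ∎
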